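# Fréchet mean curves in manifolds: curvature breaks the root-$n$ barrier under deterministic local covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of a Lipschitz Fréchet mean curve is addressed from $n$ independent, identically distributed curves, observed without error at $m+1$ equispaced nodes, in a compact manifold with nonnegative sectional and positive Ricci curvature. The tangent process is an Itô process confined to a small ball, with a regular drift and a density bounded below near the origin. Near the origin, its diffusion matrix is nondegenerate and deterministic, but unknown. For $n$ at least a constant multiple of $\log m$, the minimax squared risk is proved to have order
$$\min\{(nm)^{-2/3},\,n^{-1}m^{-1/2}\}+m^{-2}.$$
If the manifold has a Euclidean factor, the order over the same class is the classical $n^{-1}+m^{-2}$. Hence, in the curved case, the sample Fréchet mean is not rate optimal in dense designs. The optimal estimator locates the mean by comparing the squared increments of curves lying on opposite sides of a candidate point.

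A pathwise result is also proved for continuously observed curves, when no sectional curvature vanishes. A single curve determines its base curve and its tangent field, without any support restriction, if the field is rougher than the base curve and has a smooth nondegenerate variation density.

*Keywords:* Fréchet mean curve, functional regression, minimax rate, quadratic variation, Riemannian manifold.

## 1 Introduction

Most methods for curve data in a Riemannian manifold begin with the same step. The sample Fréchet mean curve is computed, and the observations are log-mapped into the tangent spaces along it. Principal component analysis [6, 13] and wrapped Gaussian functional regression [14] proceed in this way.

Torres-Signes, Frías and Ruiz-Medina [19] use this step to extend global Fréchet regression [16] to curve regressors. They assume positive curvature, a Lipschitz mean curve, and data within the injectivity radius of that curve. Their simulated responses follow a linear model with additive Gaussian noise in the tangent spaces. Each of their real samples consists of fewer than one hundred curves, with 6000 nodes per curve. This setting suggests a question. When nodes far outnumber curves, and the noise is specified in the tangent spaces, how well can the curve that carries those spaces be estimated?

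The existing theory says that additional nodes eventually stop helping. For real-valued curves on a common grid, with a Lipschitz mean, the minimax squared risk is $n^{-1}+m^{-2}$ (Cai and Yuan [4]). Chang and Hu [5, Theorem 3.1] recently proved the same rate for manifolds. Their class allows measurement errors and does not restrict the local behavior of the paths. The term $n^{-1}$ represents variation between curves, and curvature does not change its order.

We show that curvature does change its order under one structural restriction, which is typical of additive Gaussian noise: near the mean, the local covariance of the tangent process is not random. In a flat space, this restriction does not improve the rate. For independent, noise-free Itô curves under conditions (i)–(v) of Section 3.1, and $n\ge C_0\log m$, Theorem 1 gives the following minimax squared risks.

| | $n\le m^{1/2}$ | $m^{1/2}\le n\le m^{3/2}$ | $n\ge m^{3/2}$ |
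|---|---|---|---|
| Curved, condition (ii) | $(nm)^{-2/3}$ | $n^{-1}m^{-1/2}$ | $m^{-2}$ |
| With a Euclidean factor | $n^{-1}$ | $n^{-1}$ | $n^{-1}+m^{-2}$ |

No Gaussian assumption is made. The drift and the diffusion matrix are unknown, and the latter need not be continuous in time. In the curved case, when $m\to\infty$ and $n=o(m^2)$, the error is $o_P(n^{-1/2})$. The covariance operators on which tangent-space regression is based can then be estimated as if the mean curves were known (Corollary 1).

Theorem 2 concerns continuous observation. It requires nonvanishing sectional curvature and a pathwise roughness condition, but neither independence nor a support restriction. Under these conditions, the regression model simulated in [19] is exactly equivalent to a linear model with known base curves.

Several ingredients have precedents.

- Diffusion coefficients are learned from increments faster than drifts [10], and a deformation of the domain of a random field can be recovered from one realization [2].
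- Shifts defined through the exponential map are a known obstacle to quasi-invariance on curved path spaces [8]. See [3] for a singularity result on the Hilbert sphere.
- Gaussian tangent models for curves are studied in [14, 15, 17]. A failure of identifiability along a flat direction is exhibited in [7] for wrapped Gaussian matrices.
- Our estimator uses stochastic approximation [18], and the proof of Theorem 2 uses the idea of true roughness [9].

To our knowledge, the rates in the first row of the table have not appeared for this problem.

Section 2 collects preliminaries, and Section 3 introduces the model and the estimator. The minimax theorem is stated in Section 4. Continuous observation is treated in Section 5. Sections 6 and 7 contain examples and final comments. The proofs are given in Appendices A–C.

## 2 Preliminaries

Let $\mathcal M$ be a connected Riemannian manifold without boundary, of dimension $d\ge2$, with geodesic distance $d_{\mathcal M}$. The curvature tensor $R$ is signed so that $\langle R(w,u)u,w\rangle$ is the sectional curvature for orthonormal $u,w$. In normal coordinates,
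$$|d\exp_p(u)w|^2=|w|^2-\tfrac13\langle R(w,u)u,w\rangle+O(|u|^3|w|^2).\tag{1}$$

Suppose that $\mathcal M$ is compact, and let $\kappa>0$ bound its sectional curvatures from above. Fix radii $0<r<\rho$ with
$$2\rho<\min\{\operatorname{inj}(\mathcal M),\ \pi/(2\sqrt\kappa)\}.$$
By Hessian comparison, $d_{\mathcal M}^2(\cdot,y)$ is smooth and uniformly strongly convex on every closed ball of radius $\rho$ containing $y$. A probability measure on such a ball has a unique Fréchet mean. This mean lies in the ball, and is the only critical point of the Fréchet function there [1, Theorem 2.1].

The curves $Y_1,\dots,Y_n:[0,1]\to\mathcal M$ are observed at $t_j=jh$, for $j=0,\dots,m$, where $h=1/m$ and $m\ge2$. Their sample Fréchet mean is
$$\widetilde\mu(t)=\arg\min_{p\in\mathcal M}\sum_{i=1}^n d_{\mathcal M}^2(p,Y_i(t)).$$
We write $\mu_j=\mu(t_j)$ and $\widetilde\mu_j=\widetilde\mu(t_j)$. The letters $c,C$ denote positive constants that do not depend on $n$, $m$, or the law within the class under consideration.

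## 3 Estimation of the mean curve from the increments

### 3.1 Model assumptions

The geometrical conditions are the following.

**(i)** $\mathcal M$ is a compact Riemannian submanifold of $\mathbb R^{d_0}$.

**(ii)** Its sectional curvature is nonnegative, and its Ricci curvature is positive.

The curves are independent copies of
$$Y(t)=F(t,V(t)),\qquad F(t,v)=\exp_{\mu(t)}(e(t)v),$$
where $e(t):\mathbb R^d\to T_{\mu(t)}\mathcal M$ is a parallel orthonormal frame. For $K\ge1$, let $\mathcal P$ be the class of laws satisfying the next three conditions.

**(iii)** The curve $\mu$ is $K$-Lipschitz. For every $t$, $|V(t)|\le\rho$ and $EV(t)=0$. On $\{|v|<r\}$, the law of $V(t)$ dominates $K^{-1}$ times Lebesgue measure.

**(iv)** $dV=b\,dt+\sigma\,dB$, where $B$ is a vector Brownian motion for a filtration $(\mathcal F_t)$. The coefficients are progressively measurable and bounded by $K$. For $s\le t$, almost surely,
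$$E\big[|b(t)-E(b(t)\mid\mathcal F_s)|^2\mid\mathcal F_s\big]\le K(t-s).$$

**(v)** $\sigma(t)=\sigma_0(t)$ whenever $|V(t)|<r$. Here $\sigma_0$ is deterministic and measurable, with $\|\sigma_0\|\le K$ and $\sigma_0\sigma_0^T\ge K^{-1}I$.

**Remark 1.** Under (iii), $\mu$ is the Fréchet mean curve of $Y$. The process $V$ need not be Markov, and its paths are not Lipschitz. Condition (v) is the structural restriction. It is imposed only near the origin, which makes it compatible with bounded support and bounded drift.

### 3.2 The curvature contrast

For a candidate point $p$, consider the squared increments in normal coordinates at $p$:
$$q_{ij}(p)=m\,|\log_pY_i(t_{j+1})-\log_pY_i(t_j)|^2.$$
If $p=\mu_j$, their conditional mean is almost the same for all curves near $p$. If $p\ne\mu_j$, curvature makes it larger on the side where $\mu_j$ lies.

Fix a small $r_1>0$, and a measurable choice of orthonormal bases $f_1,\dots,f_d$ of the spaces $T_p\mathcal M$. Define
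$$I_{a}^{\pm}=\{i:\ |\log_pY_i(t_j)\mp r_1f_a|\le r_1^2\},$$
$$c_j(p)=\sum_{a=1}^d\Big(\frac1{|I_a^+|}\sum_{i\in I_a^+}q_{ij}(p)-\frac1{|I_a^-|}\sum_{i\in I_a^-}q_{ij}(p)\Big)f_a.\tag{2}$$
Set $c_j(p)=0$ if one of the groups is empty. On the cut locus, any measurable choice of minimizing logarithm may be used. The unknown level of the local covariance cancels in (2).

### 3.3 Formulation of the estimator

Let
$$\ell=\begin{cases}\lfloor(m^2/n)^{1/3}\rfloor,&n\le\sqrt m,\\ \lfloor\sqrt m\rfloor,&n>\sqrt m.\end{cases}$$
Divide the $m$ grid intervals into consecutive blocks, each containing between $\ell$ and $2\ell$ of them. On the block running from node $j_0$ to node $j_1$, define the reference points
$$\nu_j=\widetilde\mu_{j_0}\quad\text{if }n\le\sqrt m,\qquad \nu_j=\widetilde\mu_j\quad\text{if }n>\sqrt m.$$

Let $\pi$ be the nearest-point projection onto $\mathcal M$. Let $\Pi$ be the projection onto the ball $\{|z|\le\varepsilon\}$ of $\mathbb R^{d_0}$. Starting from $z_{j_0}=0$, compute, for $j_0\le j<j_1$,
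$$x_j=\nu_j+z_j,\qquad p_j=\pi(x_j),\qquad z_{j+1}=\Pi\Big(z_j+\frac{A}{j-j_0+s_0}\big[p_j-x_j+c_j(p_j)\big]\Big).\tag{3}$$
On this block, the estimator is
$$\widehat\mu(t)=\pi(\nu_j+z_{j_1}),\qquad t_j\le t<t_{j+1}.$$
It is extended to $t=1$ by continuity. The constants $r_1,\varepsilon,A,s_0$ are chosen in Appendix A and depend only on $\mathcal M,r,\rho,K$.

## 4 Minimax rate

Put
$$\mathfrak R(n,m)=\inf_{\check\mu}\sup_{\mathcal P}E\int_0^1d_{\mathcal M}^2(\check\mu(t),\mu(t))\,dt,$$
where the infimum is over all estimators, and
$$\psi(n,m)=\min\{(nm)^{-2/3},\,n^{-1}m^{-1/2}\}+m^{-2}.$$

**Theorem 1.** *Assume (i). Let $K\ge K_0(\mathcal M,r,\rho)$, and let $\mathcal P$ be defined by (iii)–(v).*

*(a) Under (ii), there is $C_0$ such that, for $n\ge C_0\log m$,*
$$\sup_{\mathcal P}\sup_tE\,d_{\mathcal M}^2(\widehat\mu(t),\mu(t))\le C\psi(n,m),\qquad \mathfrak R(n,m)\asymp\psi(n,m).$$
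*The lower bound holds for all $n$ and $m$, and does not require (ii).*

*(b) If the universal cover of $\mathcal M$ has a Euclidean factor, then*
$$\mathfrak R(n,m)\asymp n^{-1}+m^{-2}.$$

*(c) For $n\ge n_0$, every law in $\mathcal P$ and every node, $E\,d_{\mathcal M}^2(\widetilde\mu_j,\mu_j)\asymp n^{-1}$.*

The rate in (a) combines two sources of information. Consider a block of $\ell$ nodes. The contrasts (2) locate the mean with variance $(n\ell)^{-1}$. The shape of the mean within the block must be obtained separately, in one of two ways.

- Treating it as constant costs $(\ell/m)^2$. Balancing the two errors gives $(nm)^{-2/3}$.
- Borrowing it from the sample Fréchet mean costs $\ell/(nm)+n^{-2}$. For $n>\sqrt m$, balancing gives $n^{-1}m^{-1/2}$.

The lower bound reflects the same two sources. In a suitable submodel, the Fisher information of one curve for a perturbation $\eta$ of the mean is at most a constant times
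$$\sum_j\eta(t_j)^2+\int\eta'(t)^2\,dt.$$

**Remark 2.** Part (a) also holds for nonpositive sectional and negative Ricci curvature. It suffices to reverse the sign in (2).

For regression, let $(X_i,Y_i)$ be independent, identically distributed pairs whose two marginal laws belong to $\mathcal P$. Their mean curves $\mu_X,\mu_Y$ may differ. In $\mathbb H=L^2([0,1],\mathbb R^{d_0})$, define the step functions
$$\widehat\xi_i(t)=\log_{\widehat\mu_X(t_j)}X_i(t_j),\qquad \xi_i(t)=\log_{\mu_X(t_j)}X_i(t_j),\qquad t_j\le t<t_{j+1}.$$
Define the corresponding functions for the responses in the same way.

**Corollary 1.** *Assume (i)–(v), $m\to\infty$, $n\ge C_0\log m$ and $n=o(m^2)$. Then*
$$\max_i\|\widehat\xi_i-\xi_i\|_{\mathbb H}=o_P(n^{-1/2}),$$
*and likewise for the responses. The empirical means, autocovariance operators and cross-covariance operator of the log-mapped curves differ by $o_P(n^{-1/2})$ from those computed with the true mean curves. For the operators, this holds in Hilbert–Schmidt norm.*

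*Proof.* If $d_{\mathcal M}(\mu,y)\le\rho$, then $|\log_py-\log_\mu y|\le Cd_{\mathcal M}(p,\mu)$. This follows from smoothness when $p$ is near $\mu$, and from boundedness otherwise. Since $\psi(n,m)=o(n^{-1})$, Theorem 1(a) gives the first assertion. The others follow because all the log-mapped curves are uniformly bounded. ∎

## 5 Continuously observed curves

In this section, conditions (i)–(v) are dropped.

Let $k\ge0$ be an integer, and let $0<\alpha<1$. A $C^k$ path $w$ has *variation density $S$ of order $(k,\alpha)$* if $S$ is continuous and, on every interval $[a,b]$,
$$h^{1-2\alpha}\sum\Delta w^{(k)}(\Delta w^{(k)})^T\longrightarrow\int_a^bS(t)\,dt,\qquad h=2^{-N}\to0.$$
The sum is over the dyadic intervals of length $h$ contained in $[a,b]$.

A vector field along $\mu$ is called *evenly rough* if there is an order $(k,\alpha)$ such that:

- the curve $\mu$ is $C^{k+1}$;
- the coordinates of the field in a parallel frame have a positive definite $C^{k+1}$ variation density of that order.

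**Theorem 2.** *Let $\mathcal M$ be complete, with no vanishing sectional curvature. Let $v,v'$ be evenly rough fields along $\mu,\mu'$, possibly of different orders. If*
$$\exp_{\mu(t)}v(t)=\exp_{\mu'(t)}v'(t)\quad\text{for all }t\in[0,1],$$
*then $\mu=\mu'$ and $v=v'$. There is a single Borel map, depending only on $\mathcal M$, that sends every such curve $\exp_\mu v$ to $(\mu,v)$.*

Consider now the generating model of [19], allowing two base curves:
$$X_s=\exp_{\mu_X}\xi_s,\qquad Y_s=\exp_{\mu_Y}(\Gamma\xi_s+\epsilon_s).$$

**Corollary 2.** *Let $\mathcal M$ be as in Theorem 2. Suppose that $\xi_s$ and $\Gamma\xi_s+\epsilon_s$ are almost surely evenly rough. Then observing $(X_s,Y_s)_{s\le n}$ is equivalent to observing $\mu_X$, $\mu_Y$ and the linear-model data $(\xi_s,\Gamma\xi_s+\epsilon_s)_{s\le n}$. The dependence in $s$ is arbitrary, and the curves may cross the cut loci of their base curves.*

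Indeed, each set of observations is a fixed Borel function of the other.

## 6 Examples

Condition (ii) holds for spheres, projective spaces and Grassmannians of dimension at least two. It therefore covers Kendall's planar shape spaces. It also holds for $SO(N)$, $N\ge3$. Flat tori and $U(N)$, $N\ge2$, fall under Theorem 1(b). For compact locally symmetric spaces of nonnegative curvature, cases (a) and (b) are exhaustive.

A basic member of $\mathcal P$ is a Gaussian process compressed near the boundary of the ball. Choose a smooth function $\vartheta$ with $\vartheta'>0$, such that $\vartheta(s)=s$ for $s\le r$, and $\vartheta(s)=\rho-1/s$ for large $s$. Put
$$\Theta(g)=\vartheta(|g|)\frac g{|g|},\qquad G(t)=G(0)+B(t),\qquad V=\Theta(G),\tag{4}$$
where $G(0)\sim N(0,I)$ is independent of the $d$-dimensional Brownian motion $B$.

The map $\Theta$ is a diffeomorphism onto $\{|v|<\rho\}$. Itô's formula gives $\sigma=d\Theta(G)$, which equals $I$ when $|V|<r$. The drift is a bounded Lipschitz function of $G$. By symmetry, $EV(t)=0$. Thus (iii)–(v) hold, with any $1$-Lipschitz $\mu$, once $K$ is large enough.

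As for Theorem 2, vector fractional Brownian motion is almost surely evenly rough [11]. So are Itô processes with continuous drift and smooth, nondegenerate, deterministic diffusion matrix, and so are the iterated integrals of these processes. In each case the base curve must have the required smoothness. Adding an arbitrary random $C^{k+1}$ path preserves the property.

## 7 Final comments

In the model considered here, the increments carry information about location that pointwise Fréchet means discard. A Euclidean factor hides this information, because translation along it preserves the local covariance.

The gain relies on condition (v). Some restriction on the model is necessary, in view of the lower bound in [5]. Theorem 1 does not cover measurement errors, dependence between curves, or differentiable sample paths. Theorem 2 allows the last two, but gives no rate. Determining the minimax rates in these settings, and for smoother mean curves, remains open.

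## Appendix A. Proof of the upper bounds in Theorem 1

We use the product filtration of the $n$ curves, and write $E_j$ for conditional expectation at time $t_j$. The curves are conditionally independent. On $\mathcal M$, geodesic and Euclidean distances are equivalent.

### A.1 The sample Fréchet mean

**Lemma 1.** *Let $D(t)=\widetilde\mu(t)-\mu(t)$. Then $E|D(t)|^2\le C/n$, with a matching lower bound for $n\ge n_0$. Moreover,*
$$E|D(t)-D(s)|^2\le C\Big(\frac{|t-s|}n+\frac1{n^2}\Big).$$
*For each fixed $\varepsilon>0$, $P(|D(t)|>\varepsilon)\le Ce^{-cn}$.*

*Proof.* Consider the function
$$x\mapsto\frac1{2n}\sum_id_{\mathcal M}^2(F(t,x),Y_i(t)),\qquad |x|\le\rho.$$
Its gradient at zero is $-\overline V(t)$, where the bar denotes a sample average. Let $\widetilde x$ be its minimizer. Strong convexity along the ray to $\widetilde x$ gives $|\widetilde x|\le C|\overline V(t)|$. The second-moment upper bound follows, and Hoeffding's inequality gives the exponential bound.

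The Hessian at zero is an average $\overline H(t)=n^{-1}\sum_i\mathsf H(t,V_i(t))$. Here $\mathsf H$ is Lipschitz, bounded and uniformly positive definite. Taylor's formula gives
$$\overline V=\overline H\widetilde x+O(|\widetilde x|^2).$$
Put $H=E\overline H$. Both $\overline V$ and $\overline H-H$ have $L^4$ norm $O(n^{-1/2})$. Hence
$$D(t)=e(t)H(t)^{-1}\overline V(t)+O_{L^2}(n^{-1}).\tag{5}$$

By (iii), $E|V(t)|^2\ge c$, which gives the lower bound. By (iv), $E|V(t)-V(s)|^2\le C|t-s|$. Consequently,
$$\|H(t)-H(s)\|\le C|t-s|^{1/2},\qquad E|\overline V(t)-\overline V(s)|^2\le C|t-s|/n.$$
Since $e$ is Lipschitz, (5) gives the increment bound. ∎

This proves Theorem 1(c). It also proves the upper bound in (b), by piecewise constant interpolation of the $\widetilde\mu_j$.

### A.2 The mean of a squared increment

Put
$$\Sigma_j=m\int_{t_j}^{t_{j+1}}\sigma_0\sigma_0^T\,dt.$$
In the rest of this appendix, $m$ may be assumed large. For bounded $m$, the asserted upper bound is trivial.

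**Lemma 2.** *Let $p$ be $\mathcal F_{t_j}$-measurable and sufficiently close to $\mu_j$. Put $\Phi(t,v)=\log_pF(t,v)$ and $J=d_v\Phi(t_j,V_i(t_j))$. On $\{|V_i(t_j)|\le r/2\}$,*
$$E_jq_{ij}(p)=\operatorname{tr}(J\Sigma_jJ^T)+O(h),\qquad E_jq_{ij}(p)^2\le C.$$

*Proof.* We omit the index $i$. All norms are conditional on $\mathcal F_{t_j}$, and all integrals run over $[t_j,t_{j+1}]$. Write
$$\Delta V=Z+\beta+W,\qquad Z=\int\sigma_0\,dB,\qquad \beta=\int E_jb(t)\,dt.$$
The variable $Z$ is centered Gaussian with covariance $h\Sigma_j$, and is independent of $\mathcal F_{t_j}$. The remainder is
$$W=\int(b-E_jb)\,dt+\int(\sigma-\sigma_0)\,dB.$$

Burkholder's inequality gives $\|V(t)-V(t_j)\|_a\le C_ah^{1/2}$ for every $a\ge2$. In particular, at each time in the interval, the conditional probability that $|V(t)|\ge r$ is $O(h^2)$. Conditions (iv) and (v) therefore yield
$$\|W\|_2\le Ch^{3/2},\qquad \|\beta+W\|_4\le Ch.$$

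The map $\Phi$ is smooth in $v$, and it and its $v$-derivatives are Lipschitz in $t$. Taylor's formula gives
$$\Delta\Phi=JZ+W_1+W_2,$$
where $\|W_2\|_2\le Ch^{3/2}$ and
$$W_1=J\beta+\Phi(t_{j+1},V(t_j))-\Phi(t_j,V(t_j))+\tfrac12d_v^2\Phi(Z,Z).$$
The term $W_1$ is even in $Z$ and has $L^2$ norm $O(h)$. Thus $E_j\langle JZ,W_1\rangle=0$, and
$$E_j|\Delta\Phi|^2=h\operatorname{tr}(J\Sigma_jJ^T)+O(h^2).$$
The second assertion follows from $\|\Delta\Phi\|_4\le Ch^{1/2}$. ∎

**Lemma 3.** *Let $\mu=\exp_p\delta$ and $y=\exp_pu$, with $|\delta|$ and $|u|$ small. Let $g\in T_\mu\mathcal M$ be a unit vector, let $g'$ be its parallel translate to $p$, and put $\xi=d\exp_\mu(\log_\mu y)g$. Then*
$$|d\log_p(\xi)|^2=1+\tfrac23\langle R_p(g',u)\delta,g'\rangle+O(|\delta||u|^2+|\delta|^2).$$

*Proof.* Let $O_3$ denote a term of order three in $(u,\delta)$. Applying (1) at $\mu$ and at $p$ gives
$$|\xi|^2=1-\tfrac13\langle R_p(g',u-\delta)(u-\delta),g'\rangle+O_3,$$
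$$|d\log_p(\xi)|^2=|\xi|^2+\tfrac13\langle R_p(g',u)u,g'\rangle+O_3.$$
Therefore
$$|d\log_p(\xi)|^2=1+\tfrac23\langle R_p(g',u)\delta,g'\rangle-\tfrac13\langle R_p(g',\delta)\delta,g'\rangle+O_3.$$
The left side is smooth, and equals one when $\delta=0$. The remainder thus vanishes when $\delta=0$, and so it is $O(|\delta|(|u|^2+|\delta|^2))$. ∎

### A.3 The contrast points toward the mean

Call node $j$ *good* if both of the following hold:

- $|\widetilde\mu_j-\mu_j|\le\varepsilon$;
- every ball of radius $r_1^2/2$ contained in $\{|v|\le r/2\}$ contains at least $c_1n$ of the points $V_i(t_j)$.

This event is $\mathcal F_{t_j}$-measurable. Each of these balls contains a member of a fixed finite family of balls of radius $r_1^2/4$. For sufficiently small $c_1$, condition (iii), Hoeffding's inequality and Lemma 1 give
$$P(\text{some node is not good})\le Cme^{-cn}\le Cm^{-2},\tag{6}$$
provided that $n\ge C_0\log m$.

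**Lemma 4.** *Choose $r_1$ sufficiently small, and then $\varepsilon$ sufficiently small. Suppose that node $j$ is good, and that $p$ is $\mathcal F_{t_j}$-measurable with $|p-\mu_j|\le6\varepsilon$. Put $\delta=\log_p\mu_j$ and $\overline c=E_jc_j(p)$. Then*
$$\langle\delta,\overline c\rangle\ge c|\delta|^2-Ch^2,\qquad |\overline c|\le C(|\delta|+h),\qquad E_j|c_j(p)-\overline c|^2\le C/n.$$

*Proof.* The map $v\mapsto\log_pF(t_j,v)$ differs from a linear isometry by $O(\varepsilon)$. Take $r_1\le r/8$ and $\varepsilon\ll r_1^2$. Then each group $I_a^\pm$ has at least $c_1n$ members, all satisfying $|V_i(t_j)|\le r/2$. The groups are $\mathcal F_{t_j}$-measurable. Lemma 2 and conditional independence give the variance bound.

Let $s_a,g_a$ be the eigenvalues and orthonormal eigenvectors of $\Sigma_j$. Transfer the eigenvectors to $T_p\mathcal M$ through $e(t_j)$ and parallel transport, and call them $g_a'$. Define the symmetric form
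$$\mathcal Q(u,w)=\sum_as_a\langle R_p(g_a',u)w,g_a'\rangle.$$
Every summand of $\mathcal Q(w,w)$ is nonnegative by (ii). Since $s_a\ge K^{-1}$,
$$\mathcal Q(w,w)\ge K^{-1}\operatorname{Ric}(w,w)\ge c|w|^2.$$

For $i\in I_a^\pm$, Lemmas 2 and 3 give
$$E_jq_{ij}(p)=\operatorname{tr}\Sigma_j\pm\tfrac23r_1\mathcal Q(f_a,\delta)+O(r_1^2|\delta|+|\delta|^2+h).$$
The implied constant does not depend on $r_1$. Substitution in (2) yields
$$\overline c=\tfrac43r_1\sum_a\mathcal Q(f_a,\delta)f_a+O(r_1^2|\delta|+|\delta|^2+h).$$
The first two assertions follow by taking $r_1$ small, and then $\varepsilon$ small. ∎

### A.4 The recursion

Fix a block. Put
$$w_j=\mu_j-\nu_j,\qquad w=w_{j_0},\qquad \Lambda=\max_{j_0\le j\le j_1}E|w_j-w|^2.$$
By the Lipschitz condition and Lemma 1,
$$\Lambda\le\begin{cases}C(\ell/m)^2,&n\le\sqrt m,\\ C\{\ell/(nm)+n^{-2}\},&n>\sqrt m.\end{cases}\tag{7}$$

Let $\mathcal G_j$ be the event that nodes $j_0,\dots,j$ are all good. Since $\ell/m\le m^{-1/3}$, for large $m$ we have, on $\mathcal G_j$,
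$$|w|\le\varepsilon,\qquad |x_j-\mu_j|\le3\varepsilon,\qquad |p_j-\mu_j|\le6\varepsilon.$$

Put $U_j=p_j-x_j+c_j(p_j)$ and $\zeta=\mu_j-x_j=w_j-z_j$. The vector $p_j-x_j$ is normal at $p_j$, whereas $\overline c$ is tangent there. Also, $\mu_j-p_j=\delta+O(|\delta|^2)$. It follows that
$$\langle\zeta,E_jU_j\rangle=|p_j-x_j|^2+\langle\delta,\overline c\rangle+O\big((\varepsilon+h)|\delta|^2\big).$$
After decreasing $\varepsilon$ if necessary, Lemma 4 gives
$$\langle\zeta,E_jU_j\rangle\ge c|\zeta|^2-Ch^2,\qquad |E_jU_j|\le C(|\zeta|+h).$$

We now replace $w_j$ by $w$ and apply Young's inequality. On $\mathcal G_j$, for some $c_2>0$,
$$\langle w-z_j,E_jU_j\rangle\ge c_2|w-z_j|^2-C(|w-w_j|^2+h^2),$$
$$E_j|U_j|^2\le C(|w-z_j|^2+|w-w_j|^2+h^2+n^{-1}).$$

Define
$$a_j=E[\mathbf 1_{\mathcal G_j}|z_j-w|^2],\qquad u_j=j-j_0+s_0,\qquad \gamma_j=A/u_j.$$
The events $\mathcal G_j$ decrease. On them, $\Pi$ does not increase the distance to $w$. Hence (3) gives, for $\gamma_j\le1$,
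$$a_{j+1}\le(1-2c_2\gamma_j+C\gamma_j^2)a_j+C\gamma_j(\Lambda+h^2)+C\gamma_j^2/n.$$
Take $A=2/c_2$, and then $s_0\ge2$ sufficiently large. We obtain
$$a_{j+1}\le\Big(1-\frac2{u_j}\Big)a_j+\frac{C(\Lambda+h^2)}{u_j}+\frac C{nu_j^2}.$$
Lemma 1 gives $a_{j_0}\le C/n$. By induction,
$$a_j\le C\Big(\Lambda+h^2+\frac1{nu_j}\Big).$$

Finally,
$$|\pi(\nu_j+z_{j_1})-\mu_j|\le2|z_{j_1}-w|+2|w-w_j|.$$
Using (6) and the Lipschitz condition between nodes, we conclude that
$$E\,d_{\mathcal M}^2(\widehat\mu(t),\mu(t))\le C\Big(\Lambda+\frac1{n\ell}+\frac1{m^2}\Big).$$
By (7) and the definition of $\ell$, this is at most $C\psi(n,m)$. ∎

## Appendix B. Proof of the lower bounds in Theorem 1

Fix a short unit-speed geodesic $\gamma:[-\varepsilon_0,\varepsilon_0]\to\mathcal M$, with a parallel orthonormal frame $e_\gamma$. For a $1$-Lipschitz function $\theta$ with values in $[-\varepsilon_0,\varepsilon_0]$, take $\mu=\gamma\circ\theta$, and take $V$ as in (4). These laws belong to $\mathcal P$. Let $P_\theta$ be the law of one curve observed on the grid, and let $d_H$ denote Hellinger distance.

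**Lemma 5.** *Suppose that $\theta$ and $\theta+\eta$ are both admissible. With $\eta_j=\eta(t_j)$,*
$$d_H^2(P_\theta,P_{\theta+\eta})\le C\Big(\sum_{j=0}^m\eta_j^2+m\sum_{j=0}^{m-1}(\eta_{j+1}-\eta_j)^2\Big).\tag{8}$$

*Proof.* Write $G_j=G(t_j)$. In normal coordinates at $\gamma(0)$, the observations are $\Psi_{\theta(t_j)}(\Theta(G_j))$, where
$$\Psi_s(v)=\log_{\gamma(0)}\exp_{\gamma(s)}(e_\gamma(s)v).$$
For small $\varepsilon_0$, this is a smooth family of diffeomorphisms on a neighborhood of $\{|v|\le\rho\}$.

Extend the density of $(\Theta(G_j))_j$ by zero outside its support. Its square root is smooth. Indeed, $|G_j|$ is the reciprocal of the distance to the boundary when that distance is small, and Gaussian decay dominates every polynomial.

The root densities along the segment $\theta+\lambda\eta$ are therefore differentiable in $L^2$. Consequently,
$$d_H(P_\theta,P_{\theta+\eta})\le\tfrac12\sup_{0\le\lambda\le1}I_\lambda^{1/2},$$
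where $I_\lambda$ is the Fisher information for $\lambda$.

Define
$$a(s,g)=d\Theta(g)^{-1}\,d\Psi_s(\Theta(g))^{-1}\,\partial_s\Psi_s(\Theta(g)).$$
This field and its derivatives grow at most polynomially in $g$, uniformly in $s$. Put $a_j=a(\theta(t_j)+\lambda\eta_j,\cdot)$.

By the continuity equation, the score is minus the divergence of the field $(\eta_ja_j(G_j))_j$ with respect to the law of $(G_j)_j$. This law is that of a Gaussian random walk. The score thus equals
$$\eta_0\{\langle G_0,a_0(G_0)\rangle-\operatorname{div}a_0(G_0)\}+\sum_{j=0}^{m-1}S_j,$$
where
$$S_j=m\big\langle G_{j+1}-G_j,\ \eta_{j+1}a_{j+1}(G_{j+1})-\eta_ja_j(G_j)\big\rangle-\eta_{j+1}\operatorname{div}a_{j+1}(G_{j+1}).$$
Gaussian integration by parts shows that the $S_j$ are martingale differences.

The Lipschitz condition and polynomial growth give
$$\|a_{j+1}(G_{j+1})-a_j(G_j)\|_4\le Ch^{1/2}.$$
Also, $m\|G_{j+1}-G_j\|_4\le Ch^{-1/2}$. Hence
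$$ES_j^2\le C\{\eta_{j+1}^2+m(\eta_{j+1}-\eta_j)^2\}.$$
The initial term has variance at most $C\eta_0^2$. Summation proves (8). ∎

We use Assouad's lemma [20, Theorem 2.12] in the following form. Suppose that laws indexed by $\{0,1\}^N$ have squared Hellinger distance at most one whenever their indices differ in a single coordinate. Then every estimator of the index has maximal expected Hamming loss at least $cN$.

Divide $[0,1]$ into $N$ intervals of length $\omega=1/N$. On each interval, let $\theta$ be either zero or a tent of height $\delta\le c\omega$. On any one interval, the two candidate curves have squared integrated distance of order $\delta^2\omega$. Choosing the nearer candidate reduces estimation of $\mu$ to estimation of the index.

For $\omega\ge h$, Lemma 5 bounds the squared Hellinger distance between neighboring $n$-sample laws by
$$Cn\delta^2(m\omega+\omega^{-1}).$$
Whenever this quantity is at most one, Assouad's lemma gives $\mathfrak R(n,m)\ge c\delta^2$. We make the following choices.

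- If $n\le\sqrt m$, take $\omega\asymp(nm)^{-1/3}$ and $\delta=c\omega$.
- If $n>\sqrt m$, take $\omega\asymp m^{-1/2}$ and $\delta^2=c/(n\sqrt m)$.

In addition, take $\omega=h$ and $\delta=ch$. These tents vanish at every node, so all the observation laws coincide, and $\mathfrak R(n,m)\ge cm^{-2}$. Together, the three choices prove the lower bound in (a), and the bound $cm^{-2}$ in (b).

It remains to prove the bound $c/n$ in (b). Choose a point $p$ and an orthonormal basis of $T_p\mathcal M$ whose first vector $f_1$ lies along the Euclidean factor. Construct $\Theta$ as in (4), with radii $r',\rho'$ satisfying $r<r'<\rho'<\rho$. For a small constant $\theta$, put
$$Y(t)=\exp_p\Theta(G(t)+\theta f_1),\qquad \beta_\theta(t)=E\langle\Theta(G(t)+\theta f_1),f_1\rangle.$$

Normal coordinates at points of the Euclidean line through $p$ differ by translations. By symmetry in the remaining coordinates, the mean curve and the tangent process are
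$$\mu(t)=\exp_p(\beta_\theta(t)f_1),\qquad V(t)=\Theta(G(t)+\theta f_1)-\beta_\theta(t)f_1.$$
The function $\beta_\theta$ is Lipschitz in $t$, by Itô's formula. Since $d\Theta$ is bounded and positive definite, $\beta_\theta(t)\asymp\theta$ for small $\theta>0$, uniformly in $t$. These laws therefore belong to $\mathcal P$.

The processes $G$ and $G+\theta f_1$ differ only through their Gaussian initial values. Their Kullback–Leibler divergence is $\theta^2/2$. The two-point argument with $\theta=0$ and $\theta=cn^{-1/2}$ gives $\mathfrak R(n,m)\ge c/n$. ∎

## Appendix C. Proof of Theorem 2

Call a function $\Phi(t,x)$ *$k$-admissible* if it is smooth in $x$, and if it and all its $x$-derivatives are jointly $C^{k+1}$.

**Lemma 6.** *Let $w$ have variation density $S$ of order $(k,\alpha)$, and let $\Phi$ be $k$-admissible. Then $\Phi(t,w(t))$ has variation density $d_x\Phi\,S\,d_x\Phi^T$ of the same order.*

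*If $S$ is positive definite and $\Phi(t,w(t))=0$ on an interval, then $\Phi(t,\cdot)$ vanishes to infinite order at $w(t)$ throughout that interval.*

*Proof.* For $k\ge1$, the $k$-th derivative of $\Phi(t,w(t))$ equals $d_x\Phi\,w^{(k)}$ plus a $C^1$ function, and the coefficient $d_x\Phi(t,w(t))$ is $C^1$. Thus, for every $k\ge0$, the increments of this $k$-th derivative equal
$$(d_x\Phi+o(1))\Delta w^{(k)}+O(h),$$
uniformly over the partition. For $k=0$, this is Taylor's formula.

The terms $O(h)$ contribute $O(h^{2-2\alpha})$ to the normalized sum of squares. Their cross terms vanish in the limit by Cauchy–Schwarz. Approximating the continuous coefficient by step functions proves the first assertion.

If the composite path vanishes, so does its variation density. Positive definiteness of $S$ then gives $d_x\Phi(t,w(t))=0$. The function $d_x\Phi$ is again $k$-admissible, so the argument can be repeated indefinitely. ∎

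**Lemma 7.** *Let $z\in T_p\mathcal M$ and $z'\in T_{p'}\mathcal M$ be distinct points of $T\mathcal M$ with the same exponential image. Suppose that both exponential maps are local diffeomorphisms there. Let $\tau=\exp_{p'}^{-1}\circ\exp_p$ be the local transition with $\tau(z)=z'$. If $d^2\tau$ vanishes to infinite order at $z$, then some sectional curvature at $\exp_pz$ is zero.*

*Proof.* Write $\equiv$ for equality to infinite order at $z$. Then $\tau(v)\equiv L(v-a)$ for an invertible linear map $L$ and a vector $a$.

Let $g$ be the metric pulled back by $\exp_p$. Gauss's lemma in the two charts gives
$$g_v(v,w)=\langle v,w\rangle,\qquad g_v(v-a,w)\equiv\langle L(v-a),Lw\rangle.\tag{9}$$
Symmetry of $g$ implies
$$\langle v,v-a\rangle\equiv\langle L(v-a),Lv\rangle.$$
Both sides are polynomials. Comparing their quadratic terms shows that $L$ is an isometry.

If $a=0$, then $z'=d\tau(z)z$. The two geodesics would then have the same endpoint and terminal velocity, forcing $z=z'$ in $T\mathcal M$. Hence $a\ne0$.

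Define the vector fields $\mathsf E(v)=v$, $\mathsf Z(v)=a$ and $\mathsf E_s=\mathsf E-s\mathsf Z$, and put $\varphi_s(v)=|v-sa|^2/2$. Affine combinations of the identities (9) give
$$\mathsf E_s\equiv\operatorname{grad}_g\varphi_s,\qquad g(\mathsf E_s,\mathsf E_s)\equiv2\varphi_s.$$
It follows that $\nabla_{\mathsf E_s}\mathsf E_s\equiv\mathsf E_s$ for every $s$. Comparing powers of $s$ yields
$$\nabla_{\mathsf Z}\mathsf Z\equiv0,\qquad \nabla_{\mathsf E}\mathsf Z+\nabla_{\mathsf Z}\mathsf E\equiv\mathsf Z.$$
Since $[\mathsf Z,\mathsf E]=\mathsf Z$, we obtain $\nabla_{\mathsf E}\mathsf Z\equiv0$. Therefore $R(\mathsf E,\mathsf Z)\mathsf Z\equiv0$.

If $z$ and $a$ are linearly independent, they span a plane of zero curvature. Otherwise, $R_v(v-z,a)a\equiv0$. Differentiation at $z$ then gives $R_z(w,a)a=0$ for every $w$, so every plane containing $a$ has zero curvature. ∎

*Proof of Theorem 2.* Suppose that the two fields differ as paths in $T\mathcal M$. By continuity, they differ throughout some interval. Let $w,w'$ be their coordinates in parallel frames. Let $(k,\alpha)$ and $(k',\alpha')$ be their orders, labelled so that $k+\alpha\le k'+\alpha'$. In particular, $k\le k'$.

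The squared Jacobian of the exponential map, as a function of time and frame coordinates, is admissible of the respective order. Along a ray it vanishes only to finite order, because conjugate points have finite multiplicity. By Lemma 6, it cannot vanish along either path throughout an interval. Hence there is a subinterval on which both exponential maps are nonsingular along the paths.

On a smaller interval, the inverse function theorem gives
$$w'(t)=\tau(t,w(t)),$$
with a $k$-admissible transition $\tau$. Let $S$ be the variation density of $w$. By Lemma 6, $w'$ has the positive definite variation density $d_x\tau\,S\,d_x\tau^T$ of order $(k,\alpha)$. If $k'+\alpha'>k+\alpha$, that density would be zero. Thus the two orders agree.

Let $S'$ be the variation density of $w'$. The function
$$\Phi(t,x)=d_x\tau(t,x)\,S(t)\,d_x\tau(t,x)^T-S'(t)$$
is $k$-admissible and vanishes along $w$. By Lemma 6, it vanishes to infinite order in $x$ along $w$.

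Fix $t$, and define
$$g_{ab}(x)=\langle\partial_a\tau,\partial_b\tau\rangle_{S'(t)^{-1}}.$$
These functions agree with the constant entries of $S(t)^{-1}$ to infinite order at $w(t)$. The identity
$$2\langle\partial_a\partial_b\tau,\partial_c\tau\rangle_{S'(t)^{-1}}=\partial_ag_{bc}+\partial_bg_{ac}-\partial_cg_{ab}$$
shows that $d_x^2\tau$ vanishes to infinite order there. Lemma 7 now contradicts the curvature assumption. This proves uniqueness.

The evenly rough fields form an analytic subset of $C([0,1],T\mathcal M)$. Indeed, they are the projection of a Borel set of tuples consisting of a field, a frame, an order and a variation density. The exponential map is continuous and injective on this set. Its inverse has an analytic graph, so it is Borel measurable and extends to a Borel map on $C([0,1],\mathcal M)$ [12, Sections 12 and 14]. ∎
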